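# What Is a Blank Slot Worth? Learning Submodular Assignments from Nearly Full Pages

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a results page must be left empty in order to learn how to fill it? Is one empty slot any better than none? We study the assignment of items to $K$ positions when every assignment that is evaluated or displayed may leave at most $b$ positions blank. For coverage utilities, which include the usual click models, the optimal approximation ratio is $1/2$ with no blanks and **exactly $3/5$ with one blank**. Both ratios are attained efficiently, also online with bandit feedback, and improving either by a constant takes $2^{\Omega(\sqrt K)}$ evaluations. With $b$ blanks we obtain $1-1/\sum_{j=0}^{b+1}1/j!$, which is optimal among algorithms whose query count is subcubic in the number of items. For general monotone submodular utilities we determine the optimal ratio for every set of permitted page sizes. For these utilities, even blanking half of the page does not suffice to reach $3/5$.

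## 1 Introduction

Picture a search engine that fills $K$ advertising slots for each visitor and learns from the clicks it receives. Golovin, Krause and Streeter (2014) model this as the online maximization of monotone submodular functions over assignments. They designed their TabularGreedy algorithm around a practical concern: the continuous greedy method asks for the value of pages that cannot be shown, such as a page with two ads in one slot.

TabularGreedy asks only about feasible pages. However, it builds its solution up from the empty page, so its bandit version must sometimes display a single ad and $K-1$ blanks. A site may be unwilling to show that page too. We therefore ask what can be learned if no page may have more than $b$ blank positions.

Existing results are discouraging. Pedramfar and Aggarwal (2026) proved that $1/2$ is the optimal ratio for monotone submodular maximization over a matroid when only bases may be queried. Their bound persists when sets with one element fewer are allowed. We show that the answer is quite different for *coverage* functions, the class to which most models of clicks and diversity belong. Put
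$$e_j(y)=\sum_{i=0}^{j}\frac{y^i}{i!},\qquad \rho_b=1-\frac1{e_{b+1}(1)},\qquad\text{so that}\qquad \rho_0,\rho_1,\rho_2,\rho_3=\tfrac12,\ \tfrac35,\ \tfrac58,\ \tfrac{41}{65}.$$

The paper contributes:

*i)* a deterministic $(\rho_b-\varepsilon)$-approximation for coverage utilities that uses $b$ blanks, however large $K$ is;

*ii)* a bandit algorithm with $\rho_b$-regret of order $T^{2/3}$ that never displays more than $b$ blanks;

*iii)* matching unconditional lower bounds, exponential in $\sqrt K$ for $b\le1$ and cubic in the number of items for every $b$;

*iv)* the optimal ratio for general monotone submodular utilities under any restriction on page sizes.

The table shows the resulting polynomial-time thresholds as $K\to\infty$. The upper bound $1-1/e$ is Feige's (1998) NP-hardness result. For $b\le 1$, the right column is due to Pedramfar and Aggarwal in the worst case over matroids.

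| Blanks allowed | Coverage | Monotone submodular |
|---|---|---|
| $0$ | $1/2$ | $1/2$ |
| $1$ | $3/5$ | $1/2$ |
| constant $b\ge2$ | in $[\rho_b,\,1-1/e]$ | $1/2$ |
| $\theta K$, $0<\theta<1$ | $1-1/e$ | $1-e^{-\theta}/(2-\theta)$ |

After fixing the model in §2, we give the offline algorithm in §3 and the online algorithm in §4. The lower bounds for coverage, which are the main technical step, are in §5. General submodular utilities are treated in §6, and §7 and §8 discuss earlier work and what remains open.

## 2 The assignment learning problem with few blanks

Position $k\in[K]$ has a nonempty set $P_k$ of items. These sets are disjoint, their union is $\mathcal V$, and $n=\max_k|P_k|\ge2$. An *assignment* contains at most one item of each $P_k$, and it is *complete* if it has $K$ items. We write complete assignments as $S=\{s_1,\dots,s_K\}$ and $O=\{o_1,\dots,o_K\}$, with $s_k,o_k\in P_k$.

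All utilities $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ are monotone and submodular. A *coverage function* has the form
$$f(S)=\sum_{B\subseteq\mathcal V}w_B\,\mathbf 1[S\cap B\ne\emptyset],\qquad w_B\ge0 .$$
Think of $w_B$ as the mass of users who would be satisfied by any item of $B$. Algorithms see only values of $f$, never the weights.

**The Offline Problem.** Let $\Lambda\subseteq[K]$ contain $K$. A *$\Lambda$-algorithm* may evaluate $f$ exactly, but only on assignments whose size is in $\Lambda$. For $0\le b<K$, a *$b$-blank algorithm* has $\Lambda=\{K-b,\dots,K\}$, and the blanks may be in any positions. An algorithm has ratio $\alpha$ on a class of utilities if, for every $f$ in the class, its output has expected value at least $\alpha\,\mathsf{OPT}$. Here $\mathsf{OPT}$ is the largest value of an assignment. By monotonicity we may take outputs and optima to be complete.

**The Online Problem.** Utilities $f_1,\dots,f_T$, with values in $[0,1]$ on assignments, are fixed in advance. In round $t$ the learner displays an assignment $D_t$ with $|D_t|\in\Lambda$ and observes only $f_t(D_t)$. Its *$\alpha$-regret* is
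$$\alpha\max_O\sum_tf_t(O)-\mathbb E\sum_tf_t(D_t).$$

**Subsumed Models.** Additive click-through models are coverage functions, as is the diversity model of Radlinski et al. (2008). So is the Markovian click model of Golovin et al., if a blank acts as an ad that is never clicked. Indeed, once the user's click and abandonment coins are fixed, a click occurs exactly when the page meets a certain set of (ad, position) pairs. Their discounted ranking objective is a coverage function whenever the underlying set utility is one. Their more general model, a concave function of the number of relevant results, falls under §6.

## 3 An approximation algorithm for the offline problem

### 3.1 Potentials that can be observed

For a complete assignment $S$, let $h_S(\ell)$ be the mean of $f$ over the $\ell$-element subsets of $S$. A *$\Lambda$-potential* is a function
$$\Phi(S)=\sum_{\ell\in\Lambda}a_\ell\,h_S(\ell),$$
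whose coefficients do not depend on $f$ and may be negative. Its *norm* is $\|a\|=\sum_\ell|a_\ell|$. It *certifies $\alpha$* on a class of utilities if, for every $f$ in the class and all complete $S$ and $O$,
$$\sum_{k=1}^K\big[\Phi(S-s_k+o_k)-\Phi(S)\big]\ \ge\ \alpha f(O)-f(S).\tag{1}$$

Ordinary local search uses $\Phi=f$, which certifies $1/2$. With one blank we will use
$$\Phi(S)=\tfrac45f(S)-\tfrac15\sum_{s\in S}\big(f(S)-f(S-s)\big).$$
This potential discounts the users who depend on a single item of the page.

### 3.2 An algorithm with ratio $\rho_b$

We use a truncation of Gairing's (2009) sharing rule for covering games. Let
$$u_m=(1-\rho_b)\sum_{j=m}^{b+1}\frac{(m-1)!}{j!}\quad(m\ge1),\qquad \varphi(m)=\sum_{j=1}^m u_j,\qquad \Phi_b(S)=\sum_Bw_B\,\varphi(|S\cap B|).$$
Note that $u_m=0$ for $m>b+1$.

> **Algorithm: BlankSearch**
>
> Start from any complete assignment $S$.
>
> Repeat $\lceil(b+1)K/\varepsilon\rceil$ times: replace $S$ by a maximizer of $\Phi_b$ among the assignments $S-s_k+v$, with $k\in[K]$ and $v\in P_k$.
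>
> Return the visited assignment with the largest value of $f$.

**Theorem 1.** *BlankSearch is a $b$-blank algorithm with ratio $\rho_b-\varepsilon$ on coverage functions. For fixed $b$ it makes $O(nK^{b+2}/\varepsilon)$ queries.*

Since $1-1/e-\rho_b<1/(b+2)!$, a ratio of $1-1/e-\varepsilon$ needs only $O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ blanks. The theorem rests on two lemmas. The first says that $\Phi_b$ can be observed, and the second says that it is worth climbing.

**Lemma 2.** *On coverage functions, $\Phi_b$ is a $\{K-b,\dots,K\}$-potential of norm at most $(b+1)(2K+1)^b$.*

*Proof.* For $I\subseteq S$, let $w(I)$ be the total weight of the sets $B$ with $B\cap S=I$. For $J\subseteq S$ we have $\sum_{I\subseteq J}w(I)=\sum_Bw_B-f(S\setminus J)$. Möbius inversion gives, for $I\neq\emptyset$,
$$w(I)=-\sum_{J\subseteq I}(-1)^{|I|-|J|}f(S\setminus J).$$
As $\varphi(0)=0$ and $\varphi$ is constant from $b+1$ on,
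$$\Phi_b(S)=\varphi(b+1)f(S)-\sum_{I\subseteq S,\ 1\le|I|\le b}\big(\varphi(b+1)-\varphi(|I|)\big)\,w(I).$$
This is a combination of the values $f(S\setminus J)$ with $|J|\le b$, and each coefficient depends only on $|J|$. By (2) below, $0\le\varphi\le b+1$. The absolute values of the coefficients therefore sum to at most $(b+1)\sum_{m\le b}\binom Km2^m\le(b+1)(2K+1)^b$. ∎

**Lemma 3.** *$\Phi_b$ certifies $\rho_b$ on coverage functions.*

*Proof.* The sequence $u_m$ is nonincreasing, because $(m-1)!/(m+i)!\ge m!/(m+1+i)!$ for $i\ge0$. By definition, $mu_m-u_{m+1}$ equals $1-\rho_b$ for $m\le b+1$ and equals $0$ afterwards. Hence, for all $m\ge1$,
$$u_1=\rho_b,\qquad mu_m-u_{m+1}\le1-\rho_b,\qquad mu_m\le1.\tag{2}$$

By linearity it suffices to prove (1) for a single set $B$ of weight one. Put $m=|S\cap B|$, $m_k=|(S-s_k)\cap B|$ and $\chi=\mathbf 1[O\cap B\ne\emptyset]$. The left side of (1) is
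$$\sum_ku_{m_k+1}\big(\mathbf 1[o_k\in B]-\mathbf 1[s_k\in B]\big).$$
If $m=0$, this is at least $\rho_b\chi$, as required. Suppose $m\ge1$. We always have $m_k\le m$, and $m_k+1=m$ when $s_k\in B$. So the sum is at least $\chi u_{m+1}-mu_m$, which by (2) is at least $\rho_b\chi-1$. ∎

*Proof of Theorem 1.* By Lemma 2, one value of $\Phi_b$ costs at most $(K+1)^b$ permitted queries. If $f(S)<(\rho_b-\varepsilon)\mathsf{OPT}$, then by Lemma 3 the next step raises $\Phi_b$ by more than $\varepsilon\,\mathsf{OPT}/K$. Since $0\le\Phi_b\le(b+1)\mathsf{OPT}$, this cannot happen at every step. ∎

The same search, using all single exchanges, works over the bases of any matroid of rank $K$. By Brualdi's (1969) theorem, two bases can be indexed so that every $S-s_k+o_k$ is a base, and the proofs use nothing else about assignments.

## 4 An algorithm for online learning with few blanks

To move online, we give each position its own exponential-weights learner and feed it estimates of the potential. The exploration rounds are the only ones that show blanks.

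> **Algorithm: BlankHedge** (potential coefficients $a$, parameters $\gamma,\eta$)
>
> In round $t$:
>
> 1. Independently for each $k$, draw $s_k\in P_k$ with probability $p_t(s_k)\propto\exp\big(\eta\sum_{t'<t}\hat g_{t'}(s_k)\big)$. Call the result $S_t$, and set $\hat g_t\equiv0$.
> 2. With probability $1-\gamma$, display $S_t$.
> 3. Otherwise draw $v\in\mathcal V$ uniformly, say $v\in P_k$, and draw $\ell$ with probability $|a_\ell|/\|a\|$. Display a uniform $\ell$-subset $D_t$ of $S_t-s_k+v$, and set $\hat g_t(v)=\gamma^{-1}|\mathcal V|\,\|a\|\operatorname{sign}(a_\ell)f_t(D_t)$.

**Theorem 4.** *Suppose a $\Lambda$-potential of norm at most $L$, where $L\ge1$, certifies $\alpha\le1$ on $f_1,\dots,f_T$. With suitable $\gamma$ and $\eta$, BlankHedge displays only sizes in $\Lambda$ and has $\alpha$-regret at most $3K(L^2n\ln n)^{1/3}T^{2/3}$.*

The argument is standard and appears in Appendix A. Lemmas 2 and 3 now give the following.

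**Corollary 5.** *For coverage utilities and fixed $b$, there is a polynomial-time $b$-blank learner with $\rho_b$-regret $O\big(K^{1+2b/3}(n\ln n)^{1/3}T^{2/3}\big)$.*

**From learning back to optimization.** A learner with $\alpha$-regret $\mathrm{poly}(K,n)\,T^{1-c}$, for some $c>0$, yields a $\Lambda$-algorithm with ratio $\alpha-\varepsilon$ and polynomially many queries. Take any complete $S$ and let $\nu=\max_{k,\,v\in P_k}f(S-s_k+v)$. Subadditivity and monotonicity give $\nu\le\mathsf{OPT}\le K\nu$. If $\nu>0$, run the learner on $f_t\equiv f/(K\nu)$ until its regret bound per round is at most $\varepsilon/K$, and complete the page of a uniformly random round. Consequently, the superpolynomial lower bounds below also rule out such learners.

## 5 Matching lower bounds for coverage utilities

**Theorem 6.** *Let every position have $n$ items, and let $R\ge2$ be an integer. Suppose a randomized $b$-blank algorithm makes at most $q$ queries and has ratio $\alpha$ on coverage functions.*

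*(a) If $b\le1$, $d\ge3$ is an integer, and $K\ge R^2d^2+3$, then $\alpha\le\rho_b+24/R+(q+1)(K/n)^{d+1}$.*

*(b) For every $b$ and $K\ge b+2$, we have $\alpha\le\rho_b+(q+1)(K/n)^2$.*

*(c) For every $b$ and $K\ge b+R$, we have $\alpha\le\rho_b+9/R+(q+1)(K/n)^3$.*

In (a), fix $\varepsilon>0$ and take $R=\lceil24/\varepsilon\rceil$, $d=\lfloor\sqrt{K-3}/R\rfloor$ and $n=2K$. As $K\to\infty$, ratio $1/2+2\varepsilon$ with no blanks, or $3/5+2\varepsilon$ with one blank, then requires $2^{\Omega(\varepsilon\sqrt K)}$ queries.

Part (b) shows that, for each fixed $K\ge b+2$, the threshold for algorithms with $o(n^2)$ queries is exactly $\rho_b$. By (c), allowing $o(n^3)$ queries raises it by at most $9/(K-b)$.

The proof hides a good assignment $O$ among identical decoys. We first record the usual indistinguishability argument, then encode coverage functions by polynomials, and finally construct the polynomials.

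### 5.1 Hiding an assignment

Let $\{f_O\}$ be a family of utilities indexed by the complete assignments, with $f_O(O)>0$. Call it *$(d,\alpha_0)$-hiding* if there is a function $g$ such that, for all $O$:

- $f_O(S)=g(|S|)$ for every assignment $S$ with $|S|\in\Lambda$ and $|S\cap O|\le d$;
- $g(K)\le\alpha_0f_O(O)$.

**Lemma 7.** *Let every position have $n$ items. On a $(d,\alpha_0)$-hiding family, a $\Lambda$-algorithm with $q$ queries has ratio at most $\alpha_0+(q+1)\binom K{d+1}n^{-(d+1)}$.*

*Proof.* Fix the algorithm's coins and answer each query $S$ with $g(|S|)$. This determines at most $q+1$ assignments, counting the output. For a uniformly random $O$, each of them shares more than $d$ items with $O$ with probability at most $\binom K{d+1}n^{-(d+1)}$. If none does, the run on $f_O$ is the same run, and its output has value $g(K)$. Now average over $O$ and the coins. ∎

### 5.2 From polynomials to coverage functions

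Call a polynomial *admissible of order $N$* if it can be written as
$$W(z,x)=\sum_{\kappa+m+r\le N}\omega_{\kappa,m,r}\;z^\kappa(z+x)^m(1-x)^r,\qquad \omega_{\kappa,m,r}\ge0 .$$
Its *weight* is $\sum\omega_{\kappa,m,r}=W(1,0)$. The variable $z$ will stand for a blank and $x$ for a hidden item. Our starting point is
$$W_b(z,x)=(1-x)\,e_{b+1}(z+x),$$
which is admissible of order $b+2$.

**Lemma 8.** *Let $K\ge b+2$, and let $M$ be admissible of order $K$ with weight $\mu$. Suppose that in $W=W_b+M$ the coefficient $W_{ij}$ of $z^ix^j$ vanishes whenever $i\le b$ and $1\le j\le d$. Then there is a $(d,\rho_b+\mu/2)$-hiding family of coverage functions for $\Lambda=\{K-b,\dots,K\}$.*

*Proof.* For each term of $W$, draw disjoint sets of positions $X,Y,Z$ of sizes $\kappa,m,r$ uniformly at random, and let
$$B=\bigcup_{k\in X}P_k\ \cup\ \bigcup_{k\in Y}(P_k-o_k)\ \cup\ \{o_k:k\in Z\}.$$
Define $f_O(S)=\sum\omega_{\kappa,m,r}\Pr[S\cap B\ne\emptyset]$. This is a coverage function.

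Given an assignment $S$, let $z_k$ indicate that position $k$ is blank, and let $x_k$ indicate that $o_k\in S$. Then
$$\mathbf 1[S\cap B=\emptyset]=\prod_{k\in X}z_k\prod_{k\in Y}(z_k+x_k)\prod_{k\in Z}(1-x_k).$$
Suppose $S$ has $\beta$ blanks and $\xi$ hidden items, and write $(\cdot)_i$ for the falling factorial. Expand the product. A monomial with $i$ factors $z_k$ and $j$ factors $x_k$ refers to $i+j$ distinct uniformly random positions, so its mean is $(\beta)_i(\xi)_j/(K)_{i+j}$. Therefore
$$f_O(S)=W(1,0)-\sum_{i+j\le K}W_{ij}\,\frac{(\beta)_i(\xi)_j}{(K)_{i+j}} .$$
If $\beta\le b$ and $\xi\le d$, the terms with $i>b$ or $j>d$ vanish. By hypothesis only terms with $j=0$ remain, so $f_O(S)$ is a function $g(|S|)$.

The terms of $W_b$ have total weight $E=e_{b+1}(1)\ge2$, and all have $r=1$. Thus $O$ meets all their sets, and $f_O(O)\ge E$. A complete assignment disjoint from $O$ misses the sets of the term $1-x$, which has weight one. Hence $g(K)\le E-1+\mu\le(\rho_b+\mu/2)f_O(O)$. ∎

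### 5.3 Masks of small weight

The polynomial $W_b$ conceals one hidden item but reveals two. To conceal $d$ of them we add a *mask* $M$ that cancels the offending coefficients exactly. The mask must be admissible, and it must be light enough to leave the ratio almost unchanged.

**Lemma 9.** *Let $R\ge2$ and $d\ge3$ be integers, let $N=R^2d^2+2$, and let $j\in\{2,3\}$. There is an admissible $M_j$ of order $N$ and weight at most $24/R$ such that*
$$M_j(z,x)\equiv x^j+(\text{a polynomial in }z)\pmod{z^2,\ x^{d+1}}.$$

*Proof.* We first find an admissible substitute for $-(1-x)^r$. Let
$$A_r=\sum_{i=0}^{r-1}\Big[(z+x)(1-x)^i+z(z+x)\sum_{l=0}^{i-1}(1-x)^l\Big].$$
This is admissible of order $r$, with weight $r+\binom r2\le r^2$. Since $x\sum_{l<i}(1-x)^l=1-(1-x)^i$, the $i$th bracket is congruent to $x(1-x)^i+z$ modulo $z^2$. Hence
$$A_r\equiv1+rz-(1-x)^r\pmod{z^2}.$$

We can therefore take $M_j=\sum_{r=1}^N\big[c_r^+(1-x)^r+c_r^-A_r\big]$, provided that the following linear program has value at most $24/R$:
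$$\min_{c^+,\,c^-\ge0}\ \sum_{r=1}^N(c_r^++r^2c_r^-)\quad\text{subject to}\quad\sum_{r=1}^N(c_r^+-c_r^-)\binom ri=(-1)^j\,\mathbf 1[i=j]\quad(1\le i\le d).$$
The program is feasible because the matrix $\big(\binom ri\big)_{1\le r,i\le d}$ is unitriangular. By duality, its value is the maximum of $(-1)^jy_j$ over the polynomials $p(r)=\sum_{i=1}^dy_i\binom ri$ that satisfy
$$-r^2\le p(r)\le1\qquad(r=1,\dots,N).$$

Take such a $p$. As $p(0)=0$, we may write $p(r)=r\,p(1)+r(r-1)\sigma(r)$ with $\deg\sigma\le d-2$. Taking finite differences at $0$ gives
$$y_2=2\sigma(2),\qquad -y_3=6\big(\sigma(2)-\sigma(3)\big).$$
Since $|p(1)|\le1$, every integer $r$ with $2\le r\le N$ satisfies
$$-3\le-\frac{r+1}{r-1}\le\sigma(r)\le\frac{r+1}{r(r-1)}\le\frac3r.\tag{3}$$

Let $D$ be the maximum of $|\sigma'|$ on the real interval $[2,N]$. By (3), $|\sigma|\le3+D/2$ throughout this interval. Markov's inequality for polynomials states that $\max|\sigma'|\le(2d^2/\lambda)\max|\sigma|$ on an interval of length $\lambda$ whenever $\deg\sigma\le d$. Here $\lambda=R^2d^2$, so
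$$D\le\frac2{R^2}\Big(3+\frac D2\Big)\le\frac6{R^2}+\frac D4,$$
and thus $D\le8/R^2$.

It follows that $-y_3\le6D\le24/R$. Using (3) at $r=R$, we also get $y_2\le2\big(\sigma(R)+RD\big)\le22/R$. ∎

*Proof of Theorem 6.* In each case we exhibit a mask and apply Lemmas 8 and 7, using $\binom K{d+1}\le K^{d+1}$.

(a) We have $W_0\equiv1-x^2\pmod z$, so for $b=0$ we take $M=M_2$. For $b=1$,
$$W_1\equiv1-\tfrac12x^2-\tfrac12x^3+z(1-x^2)\pmod{z^2},$$
and we take $M=\tfrac12M_2+\tfrac12M_3+zM_2$. Both masks have order $N+1\le K$ and weight at most $48/R$.

(b) The coefficient of $x$ in $W_b$ is $e_b(z)-e_{b+1}(z)=-z^{b+1}/(b+1)!$. So $M=0$ works with $d=1$.

(c) The coefficient of $x^2$ in $W_b$ is $-\pi(z)$, where $\pi=e_b-\frac12e_{b-1}$ and $e_{-1}=0$. The polynomial $\pi$ has degree $b$ and nonnegative coefficients, and $\pi(1)<3$. Take $d=2$ and
$$M=\pi(z)\bigg[\frac{(1-x)^R}{\binom R2}+\frac{2(z+x)}{R-1}\bigg].$$
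Inside the bracket, the coefficients of $x$ and $x^2$ are $0$ and $1$, and the weight is $\frac{2(R+1)}{R(R-1)}\le 6/R$. So $M$ is a valid mask of order $b+R$ and weight at most $18/R$. ∎

## 6 Handling arbitrary submodular utilities

Without the coverage structure, a few blanks no longer help. Here we can treat every set of permitted sizes at once. Let $\Lambda=\{\ell_1<\dots<\ell_C=K\}$ and $\ell_0=0$, and define
$$\delta_c=\frac{\ell_c-\ell_{c-1}}K,\qquad \alpha(\Lambda)=1-\prod_{c=1}^C\frac1{1+\delta_c}.$$

**Theorem 10.** *For monotone submodular utilities the following hold.*

*(a) Some $\Lambda$-potential of norm at most $1+\ln K$ certifies $\alpha(\Lambda)$. Hence $\alpha(\Lambda)$-regret $\tilde O(Kn^{1/3}T^{2/3})$ and offline ratio $\alpha(\Lambda)-\varepsilon$ are attainable in polynomial time.*

*(b) Let $0<\varepsilon<1$, and let every position have $n\ge6/\varepsilon$ items. Every $\Lambda$-algorithm with $q$ queries has ratio at most $\alpha(\Lambda)+2\varepsilon+(q+1)2^{-\varepsilon K}$.*

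With $b$ blanks we get
$$\alpha(\Lambda)=1-\frac{(1+1/K)^{-b}}{2-b/K}\ \longrightarrow\ 1-\frac{e^{-\theta}}{2-\theta}\qquad(K\to\infty,\ b/K\to\theta).$$
Thus $o(K)$ blanks give only $1/2$. Blanking half of the page gives $0.5956\ldots$, which is less than a single blank gives for coverage.

With $C$ evenly spaced sizes the threshold is $1-(1+1/C)^{-C}$, and by the AM–GM inequality no other $C$ sizes do better. Page sizes therefore play a role like that of the colors in TabularGreedy. For large $K$, it takes $\Theta(1/\varepsilon)$ of them to come within $\varepsilon$ of $1-1/e$.

*Proof of (a).* Let $\Pi_c=\prod_{j\le c}(1+\delta_j)$, $\lambda_c=\delta_c\Pi_{c-1}/\Pi_C$ and $a_{\ell_c}=\lambda_cK/\ell_c$. Then $\|a\|\le\sum_c(\ell_c-\ell_{c-1})/\ell_c\le1+\ln K$.

Fix $S$ and $O$, and write $h=h_S$. For a size $\ell$, let $Q_k$ be a uniform $(\ell-1)$-subset of $S-s_k$, and put
$$G(\ell)=\sum_k\mathbb E\big[f(Q_k+o_k)-f(Q_k+s_k)\big].$$
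A uniform $\ell$-subset uses position $k$ with probability $\ell/K$. The left side of (1) therefore equals $\sum_c\lambda_cG(\ell_c)$.

We may generate $Q_k$ by drawing a uniform $\ell$-subset $Q$ of $S$ and then a uniform $(\ell-1)$-subset of $Q\setminus\{s_k\}$. Monotonicity and submodularity then give
$$\sum_k\mathbb E\big[f(Q_k+o_k)-f(Q_k)\big]\ \ge\ \mathbb E\sum_k\big[f(Q+o_k)-f(Q)\big]\ \ge\ f(O)-h(\ell).$$
Also, $\sum_k\mathbb E[f(Q_k+s_k)-f(Q_k)]=K\big(h(\ell)-h(\ell-1)\big)$. Submodularity makes $h$ concave, so at $\ell=\ell_c$ this quantity is at most $\big(h(\ell_c)-h(\ell_{c-1})\big)/\delta_c$.

Writing $\Delta_c=f(O)-h(\ell_c)$, we have shown that $\delta_cG(\ell_c)\ge(1+\delta_c)\Delta_c-\Delta_{c-1}$. Multiply by $\Pi_{c-1}/\Pi_C$ and sum over $c$. The right side telescopes to $\Delta_C-\Delta_0/\Pi_C$, which is at least $\alpha(\Lambda)f(O)-f(S)$ because $\Delta_0\le f(O)$. The algorithmic claims follow from §4. ∎

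Part (b) is proved in Appendix A.

## 7 Related Work

The closest work is that of Pedramfar and Aggarwal (2026). For monotone submodular functions over matroids, they show that the threshold is $1/2$ with queries to bases and $1-1/e$ with queries to all independent sets. Their bound of $1/2$ also holds for queries of size $K-1$ or $K$, and they treat curvature and weak submodularity as well. Theorem 10 covers all the size restrictions between their two extremes. Theorems 1 and 6 show that, for coverage functions, their barrier holds with no blanks and gives way to a new one at the first blank. Downie, Gharesifard and Smith (2022) study the opposite restriction, in which only small sets may be queried. Filmus, Schwartz and Smal (2024) separate coverage from submodular maximization in a different regime, where a constant fraction of the items is selected.

Local search on a modified objective reaches $1-1/e$ for coverage (Gairing, 2009; Filmus and Ward, 2012) and for submodular functions (Filmus and Ward, 2014). The weights in §3 and the inequality of Lemma 3 are essentially Gairing's, and Theorem 10(a) adapts the approach of Filmus and Ward to prescribed sizes. Those algorithms use an explicit set system or the values of small sets. What is new here is that the truncation at $b+1$ can be observed with $b$ blanks, and that it is optimal in the senses of Theorem 6.

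With unrestricted blanks, $(1-1/e)$-regret of order $T^{2/3}$ is known for assignments (Wan et al., 2023) and for all matroids (Wan and Zhang, 2026). We claim no novelty for the reduction in Theorem 4. Inequality (1) is a smoothness condition in the spirit of Roughgarden (2015), and exploration with signed estimates appears in Niazadeh et al. (2023) and in the general framework of Quinn and Aggarwal (2026).

Hidden-optimum lower bounds go back to Nemhauser and Wolsey (1978); see also Mirrokni, Schapira and Vondrák (2008). Balkanski, Rubinstein and Singer (2017) construct coverage functions that agree on small sets, whereas ours must agree on nearly complete ones. The use of duality and extremal polynomials to compare set systems is due to Linial and Nisan (1990). The way we apply Markov's inequality at integer points follows Ehlich and Zeller (1964).

## 8 Conclusions

For coverage utilities, a learner that must fill the page can guarantee only half of the optimum, and permission to leave one slot blank raises this to exactly three fifths. A few more blanks give almost all of $1-1/e$, regardless of the length of the page. General submodular utilities need a constant fraction of the page for any constant gain, and Theorem 10 gives the exact tradeoff.

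One gap remains. For constant $b\ge2$ we have proved $\rho_b$ optimal only against algorithms with subcubically many queries. For arbitrary polynomial time, the threshold lies between $\rho_b$ and Feige's bound $1-1/e$, an interval shorter than $0.0072$. We do not know its exact value.

## Appendix A: Proofs

*Proof of Theorem 4.* Let $A=K^2L^2|\mathcal V|\ln n$. Since $|\mathcal V|\le Kn$, it suffices to bound the regret by $3A^{1/3}T^{2/3}$. This is trivial if $T\le A$. Otherwise set
$$\gamma=(A/T)^{1/3},\qquad\eta=\sqrt{\frac{\gamma\ln n}{T|\mathcal V|L^2}}.$$
Since $\gamma T\ge A$, we have $\eta|\hat g_t(v)|\le\sqrt{|\mathcal V|\ln n/(\gamma T)}\le1$. The usual exponential-weights bound, which follows from $e^y\le1+y+y^2$ for $y\le1$, then gives for each position $k$ and each $o_k\in P_k$
$$\sum_t\Big(\hat g_t(o_k)-\sum_{v\in P_k}p_t(v)\hat g_t(v)\Big)\le\frac{\ln n}\eta+\eta\sum_t\sum_{v\in P_k}p_t(v)\hat g_t(v)^2.\tag{4}$$

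Let $\Phi^t$ be the potential of $f_t$, and condition on the rounds before $t$. For $v\in P_k$,
$$\mathbb E\,\hat g_t(v)=\mathbb E\,\Phi^t(S_t-s_k+v),\qquad\mathbb E\,\hat g_t(v)^2\le|\mathcal V|L^2/\gamma.$$
The positions are drawn independently, so $\sum_{v\in P_k}p_t(v)\,\mathbb E\,\hat g_t(v)=\mathbb E\,\Phi^t(S_t)$. Take expectations in (4), sum over $k$, and apply (1). For every complete $O$ we obtain
$$\alpha\sum_tf_t(O)-\mathbb E\sum_tf_t(S_t)\le\frac{K\ln n}\eta+\frac{\eta TK|\mathcal V|L^2}\gamma=2A^{1/3}T^{2/3}.$$
Displaying $D_t$ in place of $S_t$ loses at most $\gamma T=A^{1/3}T^{2/3}$ more in expectation. ∎

*Proof of Theorem 10(b).* Write $\alpha=\alpha(\Lambda)$. We may assume $\alpha+2\varepsilon\le1$. Put
$$t_c=\ell_c/K,\qquad\delta_c'=\max\{\delta_c-\varepsilon,0\},\qquad\tau_c=t_{c-1}+\delta'_c.$$
Define a continuous function $U$ on $[0,\infty)$, with $U(0)=1$, as follows:

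- on $[t_{c-1},\tau_c]$ it is linear, with $U(\tau_c)=U(t_{c-1})/(1+\delta'_c)$;
- on $[\tau_c,t_c]$ it satisfies $U'=-U$;
- on $[1,\infty)$ it is constant.

The linear piece ending at $\tau_c$ has slope $-U(\tau_c)$. Hence the slope never decreases, and $U$ is positive, nonincreasing and convex. Every point of $[\max\{0,t_c-\varepsilon\},t_c]$ lies in some $[\tau_j,t_j]$ with $j\le c$, so
$$U(t_c-x)=e^xU(t_c)\qquad\big(0\le x\le\min\{\varepsilon,t_c\}\big).\tag{5}$$
From $\ln(1+\delta_c)-\ln(1+\delta'_c)\ge(\delta_c-\delta'_c)(1-\delta_c)$ we get
$$-\ln U(1)=\sum_c\big[\ln(1+\delta_c')+\delta_c-\delta'_c\big]\le\sum_c\big[\ln(1+\delta_c)+\varepsilon\delta_c\big].$$
Since $\sum_c\delta_c=1$, this gives $U(1)\ge e^{-\varepsilon}(1-\alpha)\ge1-\alpha-\varepsilon$.

Let $\psi(x)=e^{-x}$ on $[0,\varepsilon]$ and $\psi(x)=e^{-\varepsilon}(1+\varepsilon-x)$ on $[\varepsilon,1]$. This function is also positive, nonincreasing and convex. For all $S\subseteq\mathcal V$ define
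$$f_O(S)=1-\psi\big(|S\cap O|/K\big)\,U\big(|S\setminus O|/K\big).$$
The marginal value of an item is a decrement of one factor times the value of the other. Both are nonnegative and do not increase as $S$ grows, so $f_O$ is monotone and submodular, with $f_O(\emptyset)=0$.

Let $d=\lfloor\varepsilon K\rfloor$. By (5), $f_O(S)=1-U(t_c)$ whenever $|S|=\ell_c$ and $|S\cap O|\le d$. Moreover $f_O(O)=1-\varepsilon e^{-\varepsilon}\ge1-\varepsilon$, and
$$1-U(1)\le\alpha+\varepsilon\le(\alpha+2\varepsilon)(1-\varepsilon).$$
The family is therefore $(d,\alpha+2\varepsilon)$-hiding. Finally,
$$\binom K{d+1}n^{-(d+1)}\le\Big(\frac e{\varepsilon n}\Big)^{d+1}\le2^{-\varepsilon K},$$
and Lemma 7 completes the proof. ∎
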